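\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Pall}{\cP^{\mathrm{all}}}
\newcommand{\Pdim}{\cP^{\mathrm{dim}}}
\newcommand{\Bad}{B_{\mathrm{ad}}}
\newcommand{\Bst}{B_{\mathrm{st}}}
\DeclareMathOperator{\dyad}{dyad}
\DeclareMathOperator{\dist}{dist}

\title{The Cost in Batches of Not Knowing\\
the Zooming Constant and the Zooming Dimension}
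\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\vspace{-1.2cm}

\begin{abstract}
Count-Adaptive BLiN needs neither the zooming dimension $d_z$ nor the
zooming constant $C_z$, and its number of batches has the same order as if
both were known.  This note determines what is lost within that order.  To
match, for all $d_z$ and $C_z$, the regret exponent of the best $B$-batch
policy that knows them, $B\log_2(d+2)+\cO_d(1)$ batches are necessary, and
Count-Adaptive BLiN attains this number.  A grid fixed in advance needs
$(\sigma+o(1))B$ batches, where $\sigma=\log(d+2)/\log\frac{d+2}{d+1}$.  If
$C_z$ is bounded and only $d_z$ is unknown, the two numbers fall, for large
$B$, to $B+\kappa d+\cO(1)$ and $(1+\log\sigma+o(1))B$, where
$\kappa=0.0596\ldots$.  These results rest on an exact description of the
regret exponents that can be attained simultaneously with a given number of
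batches.
\end{abstract}

\section{Setup and relation to earlier results}

The model is that of \cite{fhw,feng}.  Arms are points of $\A=[0,1]^d$, and
distances are taken in $\|\cdot\|_\infty$.  Playing $x$ returns $\mu(x)$
plus independent $\mathcal N(0,1)$ noise, where $\mu$ is $1$-Lipschitz.  Put
\[
  \Delta_x=\max\mu-\mu(x),\qquad
  S(r)=\{x:\Delta_x\le r\},\qquad
  R(T)=\sum_{t\le T}\Delta_{x_t}.
\]
The zooming number $N_r$ is the largest number of points of $S(16r)$ with
pairwise distances at least $r$.  The zooming dimension and constant give
the bound $N_r\le C_zr^{-d_z}$.  A $B$-batch policy uses a grid
$0=t_0\le t_1\le\dots\le t_B=T$.  It chooses $t_{m+1}$ and all arms of batch
$m+1$ from a random seed and the rewards up to $t_m$.  Such a grid is called
\emph{adaptive}, and it is \emph{static} if the $t_m$ are deterministic.
Logarithms are natural unless a base is shown, and $T\ge3$.

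Theorem~1 of \cite{feng} bounds the regret of Count-Adaptive BLiN (CA-BLiN)
by $\widetilde\cO_d(C_z^{1/(d_z+2)}T^{(d_z+1)/(d_z+2)})$ with
$\cO_d(\log\log T)$ batches.  That bound holds however large $C_z$ is
relative to $T$, so we track both parameters.  Fix a constant
$\Lambda\ge225^d$.  For $p=(z,c)\in[0,d]\times[0,1]$, let $\cL_p$ be the
class of instances with
\[
  N_r\le\Lambda T^cr^{-z}\quad(0<r<1),
  \qquad\text{and put}\qquad
  \cR_T(\pi,p):=\sup_{\mu\in\cL_p}\E[R(T)].
\]
Let $\theta_B(p)$ be the best regret exponent on $\cL_p$ of a $B$-batch
\emph{oracle}, that is, a policy which is told $p$.  We ask how many batches
a single policy needs in order to achieve $\theta_B(p)$ for every $p$.  Write
\[
  D:=d+2,\qquad
  \sigma:=\frac{\log D}{\log\frac{d+2}{d+1}},\qquad
  \kappa:=\log2-1-\log\log2=0.0596\ldots.
\]
Theorem~\ref{thm:cost} gives the following answers for large $B$.
Throughout, $B$ is fixed while $T\to\infty$.
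\begin{center}
\begin{tabular}{lll}
\toprule
 & adaptive grid & static grid\\
\midrule
$d_z$ and $C_z$ unknown & $B\log_2D+\cO_d(1)$ & $\sigma B+\cO_d(\log B)$\\
$d_z$ unknown, $C_z$ bounded & $B+\kappa d+\cO(1)$
  & $(1+\log\sigma)B+\cO_d(\sqrt B)$\\
\bottomrule
\end{tabular}
\end{center}
The upper left entry is attained by CA-BLiN itself, with only its cap on the
number of refinements changed.  In this comparison, therefore, no policy
improves on its edge-length rule by more than $\cO_d(1)$ batches, and every
static grid loses a further factor of order $d$.  On the unit interval the
first row is about $1.585B$ and $2.710B$.  The second is exactly $B+1$ and
about $1.997B$.

Theorem~3 and Corollary~1 of \cite{fhw} give the $\Omega(\log\log T)$ lower
bound used in \cite{feng}.  They treat one zooming dimension at a time and
so do not detect a cost of adaptation.  Static grids are known to lose only
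logarithmic factors on the full Lipschitz class when at least logarithmic
memory is available \cite{lyu}, and to give $\widetilde\cO(\sqrt T)$ regret
with $\cO(\log\log T)$ batches for nondegenerate functions \cite{lsw}.  The
closest work on adaptation is that of Jiang and Ma \cite{jiangma}, who find
the polynomial price of an unknown margin in batched contextual bandits.
Their optimal policy has a static grid, and our static recursion
\eqref{eq:static} is analogous to their Proposition~5.  Here the two kinds
of grid differ.  Describing adaptation through a whole function of attainable
exponents follows Hadiji \cite{hadiji}, who treats unknown smoothness
without batches.

Our lower bound uses three earlier ideas: random trees of nested bumps
\cite{ksu}, a small peak hidden on a plateau (see also \cite{lyu}), and the
use of a separate alternative instance for each batch that may be too long
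\cite{gao}.  The additional point is that the alternative for batch $m+1$
has small zooming numbers at all scales the policy has not yet resolved.

\paragraph{Targets.}
An edge length will be written $T^{-u}$ and a number of cubes $T^k$.  For
$p=(z,c)$, define
\[
  k_p(u):=\min\{du,\,c+zu\},\qquad
  u_p^\star:=\max\left\{\frac1D,\frac{1-c}{z+2}\right\},\qquad
  \theta_\infty(p):=1-u_p^\star.
\]
Then $k_p(u_p^\star)+2u_p^\star=1$ and $1/D\le u_p^\star\le1/2$.  The number
$\theta_\infty(p)$ is the usual zooming exponent.  A \emph{target} is a
function $\theta$ on a nonempty set $\cP\subseteq[0,d]\times[0,1]$ with
$\theta_\infty\le\theta\le1$.  It is \emph{attainable with $B$ batches} if
there are $B$-batch policies $\pi_T$ with
\[
  \sup_{p\in\cP}T^{-\theta(p)}\cR_T(\pi_T,p)\le T^{o(1)}.
\]

Refining $T^k$ cubes from edge length $T^{-u}$ to $T^{-u'}$ takes about
$T^{Du'-du+k}$ plays, each costing about $T^{-u}$.  This motivates two
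recursions.  Given pairs $(u_m,k_m)_{m=0}^n$ with $u_0=k_0=0$, put
\begin{equation}
  \cP_m:=\{p\in\cP:k_j\le k_p(u_j)\text{ for all }j\le m\},
  \qquad
  b_m:=\inf_{p\in\cP_m}\theta(p),
  \label{eq:budget}
\end{equation}
with $\inf\emptyset:=1$.  Thus $T^{b_m}$ is the smallest regret promised to
a class that is consistent with the counts so far.  The pairs form a
\emph{chain of length $n+1$} if
\begin{align}
  &Du_{m+1}=b_m+(d+1)u_m-k_m &&(m<n),\label{eq:C1}\\
  &0\le k_{m+1}-k_m\le d(u_{m+1}-u_m) &&(m<n),\label{eq:C2}\\
  &u_m+b_m<1 &&(m\le n).\label{eq:C3}
\end{align}
For static grids, put $v_0(p):=0$ and
\begin{equation}
  \ell_{m+1}:=\inf_{p\in\cP}\{\theta(p)+v_m(p)\},
  \qquad
  Dv_{m+1}(p):=\ell_{m+1}+dv_m(p)-k_p(v_m(p)).
  \label{eq:static}
\end{equation}
The map $u\mapsto du-k_p(u)$ is nondecreasing and $d$-Lipschitz.  By
induction, $\ell_m$ and $v_m(p)$ are nondecreasing in $m$.

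\paragraph{The algorithm.}
We use the subroutines of \cite{fhw,feng}.  Let $H:=16\log T$, and let
$\dyad(s)$ be $s$ rounded down to a power of two.  Initially $\A$ is the
only surviving cube.  The step $\operatorname{Refine}(r)$ cuts the survivors
into cubes of edge length $r$, plays each $\lceil H/r^2\rceil$ times in one
batch, and discards those whose average is more than $4r$ below the best
average.  The step $\operatorname{Cleanup}$ spends all remaining rounds in
the survivors and stops.  We write $V_m$ for the total volume of the
survivors after batch $m$.

\begin{algorithm}[H]
\caption{Narrowing for a target $\theta$}
\label{alg:target}
\begin{algorithmic}[1]
\STATE Set $u_0=k_0=0$ and $r_0=V_0=1$.
\FOR{$m=0,1,2,\ldots$}
  \STATE Compute $b_m$ from \eqref{eq:budget}.  If $u_m+b_m\ge1$, run
  $\operatorname{Cleanup}$.
  \STATE Compute $u_{m+1}$ from \eqref{eq:C1}, and set
  $r_{m+1}=\dyad(T^{-u_{m+1}})$.
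  \STATE Run $\operatorname{Refine}(r_{m+1})$ if it fits in the remaining
  rounds, and $\operatorname{Cleanup}$ otherwise.
  \STATE Set $k_{m+1}=\max\{k_m,\ du_{m+1}+\log_T(V_{m+1}/\Lambda)\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The regret bounds below are at most linear in $\Lambda$.  Running the
algorithms with $\Lambda=\log T$ therefore covers every fixed $C_z$ for
large $T$, so the second row of the table does not require a known bound on
$C_z$.

\section{Attainable regret exponents}

\begin{theorem}[Exact conditions for attainability]
\label{thm:char}
Let $\theta$ be a target on $\cP$, and let $B\ge1$.
\begin{enumerate}[(a)]
\item On adaptive grids, $\theta$ is attainable with $B$ batches if and only
if there is no chain of length $B$.
\item On static grids, $\theta$ is attainable with $B$ batches if and only
if $\ell_B\ge1$.
\end{enumerate}
In either case, if the condition holds, one policy satisfies
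$\cR_T(\pi,p)\le2^{d+8}BH\Lambda T^{\theta(p)}$ for all $p\in\cP$.  If it
fails, there is $\alpha>0$ such that, for all $T$, every $B$-batch policy of
the given kind satisfies
\begin{equation}
  \sup_{p\in\cP}T^{-\theta(p)}\cR_T(\pi,p)\ge\beta^2T^\alpha,
  \qquad
  \beta:=2^{-d}4^{-B}(6B)^{-4}.
  \label{eq:lower}
\end{equation}
\end{theorem}

Both lower bounds come from the following limit on how fast a grid can grow.

\begin{lemma}[Growth of the grid]
\label{lem:grid}
Let $\pi$ be a $B$-batch policy and $0\le n<B$.  Let $(u_m,k_m)_{m=0}^n$
satisfy $u_0=k_0=0$ and \eqref{eq:C2}.  Put
$\tau_m:=\beta T^{Du_{m+1}-du_m+k_m}$ for $m<n$, and let $\tau_n>0$.  Suppose
that for each $m\le n$ one of the following holds:
\begin{enumerate}[(i)]
\item $t_{m+1}\le\tau_m$ on every run;
\item $\cR_T(\pi,p)\le\beta\tau_mT^{-u_m}$ for some $p$ such that
$k_j\le k_p(u_j)$ for all $j\le m$.
\end{enumerate}
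Then, on some instance, $t_{n+1}\le\tau_n$ with positive probability.
\end{lemma}

\begin{proof}
We build a random tree of plateaus and bound the zooming numbers of its
perturbations.  We then follow one random branch and show that, after $m$
batches, its $m$th cube is unlikely to have been played often enough to
reveal what it contains.

\paragraph{A random tree of plateaus.}
Put
\[
  M:=6B,\qquad r_m:=4^{-m}\dyad(T^{-u_m}),\qquad
  J_m:=\left(\frac{r_m}{2r_{m+1}}\right)^d,
\]
and let $K_m$ be the largest power of $2^d$ not exceeding $T^{k_m}$.  Then
$r_{m+1}\le r_m/4$ and $J_m\ge T^{d(u_{m+1}-u_m)}$.  By \eqref{eq:C2},
$1\le K_{m+1}/K_m<2^dJ_m$.  Both $K_{m+1}/K_m$ and $J_m$ are powers of
$2^d$, so $K_{m+1}/K_m\le J_m$.  Hence
$a_m:=r_{m+1}(K_{m+1}/K_m)^{1/d}$ is a power of two in $[r_{m+1},r_m/2]$.

All cubes of the tree are half-open, and $\cQ_0=\{[0,1)^d\}$.  For $m<n$ and
$Q\in\cQ_m$, cut the concentric cube of edge length $r_m/2$ into cubes of
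edge length $a_m$.  Choose one of them, $W(Q)$, uniformly and independently
of the other choices.  Cut $W(Q)$ into cubes of edge length $r_{m+1}$, the
children of $Q$.  All these children form $\cQ_{m+1}$, so $|\cQ_m|=K_m$.
Define
\[
  \mu(x):=\sum_{m<n}\sum_{Q\in\cQ_m}
  \left(\frac{r_m}8-\dist(x,W(Q))\right)_+,
  \qquad
  h_m:=\sum_{j<m}\frac{r_j}8.
\]
The term indexed by $Q$ vanishes outside $Q$ and is constant on $W(Q)$.  If
the terms are added level by level, each is supported in a cube on which the
current sum is constant.  Such an addition preserves the $1$-Lipschitz
property, as one sees by splitting a segment at the boundary of that cube.
Thus $\mu$ is $1$-Lipschitz.  Also $\mu\le h_m+r_m/6$ everywhere, and
$\mu\ge h_m$ on the cubes of $\cQ_m$.

For $Q\in\cQ_m$, let $\mu_Q^0$ be $\mu$ with the terms of $Q$ and its
descendants deleted.  It equals $h_m$ on $Q$.  Fix disjoint subcubes
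$Q^1,Q^2\subset Q$ of edge length $r_m/2$, with centers $y_1,y_2$, and put
\[
  \mu_Q^i(x):=\mu_Q^0(x)+\left(\frac{r_m}4-\|x-y_i\|_\infty\right)_+,
  \qquad i=1,2.
\]
These three functions are $1$-Lipschitz.  They differ from $\mu$ only on
$Q$, and there by at most $r_m$.  For $i=1,2$, every arm outside $Q^i$ has
gap at least $r_m/12$ under $\mu_Q^i$.

\paragraph{Zooming numbers of the alternatives.}
Let $p=(z,c)$ satisfy $k_j\le k_p(u_j)$ for all $j\le m$, so that
$K_j\le T^cr_j^{-z}$ for these $j$.  We claim that
\begin{equation}
  \mu_Q^1,\mu_Q^2\in\cL_p\qquad(Q\in\cQ_m).
  \label{eq:membership}
\end{equation}
A cube of edge length $s$ contains at most $(s/r+1)^d$ points with pairwise
distances at least $r$.  If $192r\ge1$, this gives $N_r\le193^d$.  If
$192r<r_m$, then $S(16r)$ lies within distance $16r$ of $y_i$, and
$N_r\le33^d$.

In the remaining case, $r_{j+1}\le192r<r_j$ for some $j<m$.  The maximum of
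$\mu_Q^i$ is at least $h_{j+1}$.  Since $16r<r_j/8$, an arm farther than
$16r$ from every $W(Q')$, $Q'\in\cQ_j$, has mean below $h_{j+1}-16r$.  Thus
$K_j$ cubes of edge length $a_j+32r$ cover $S(16r)$, and
\[
  N_r^{1/d}\le K_j^{1/d}\left(\frac{a_j}r+33\right)
  =K_{j+1}^{1/d}\frac{r_{j+1}}r+33K_j^{1/d}
  \le(192+33)(T^cr^{-z})^{1/d}.
\]
The last step uses $r\le r_j$ and $(r_{j+1}/r)^{d-z}\le192^d$.  This
establishes \eqref{eq:membership}.  The counts at levels beyond $m$ play no
role in it.

\paragraph{Change of measure.}
Let $Z_m(Q)$ count the plays in $Q$ during the first $m$ batches.  Fix the
tree and $Q\in\cQ_m$.  Let $E\subseteq\{Z_m(Q)\le(Mr_m)^{-2}\}$ be an event
determined by the seed and the rewards up to $t_m$.  Such an event may
involve $t_{m+1}$ and the arms of batch $m+1$.  Stop the experiment at
$t_m$, or just before the number of plays in $Q$ would exceed
$(Mr_m)^{-2}$, whichever comes first.  The stopped record, including the
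seed, determines whether $E$ occurs.  By the chain rule, the
Kullback--Leibler divergence between its laws under $\mu$ and $\mu_Q^i$ is
at most $(Mr_m)^{-2}r_m^2/2$.  Pinsker's inequality yields
\begin{equation}
  \Pr_\mu(E)\le\Pr_{\mu_Q^i}(E)+\frac1{2M},\qquad i=0,1,2.
  \label{eq:change}
\end{equation}

Now draw the tree and run $\pi$ on $\mu$.  Given the tree, draw a branch
$Q_0\supset\dots\supset Q_n$ by choosing uniform children, independently of
the run.  Write $\Pr$ for the joint law, and set
\[
  U_m:=\{Z_m(Q_m)\le(Mr_m)^{-2}\}.
\]
The event $U_0$ always occurs.

\paragraph{A long batch is unlikely.}
We show that
\begin{equation}
  \Pr(U_m,\ t_{m+1}>\tau_m)\le\frac2M\qquad(m\le n).
  \label{eq:long}
\end{equation}
Under (i) there is nothing to prove.  Under (ii), condition on the tree and
on $Q_m=Q$.  Since $Q^1$ and $Q^2$ are disjoint, the event in
\eqref{eq:long} is contained in $E_1\cup E_2$, where
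\[
  E_i:=U_m\cap\{t_{m+1}-Z_{m+1}(Q^i)>\tau_m/2\}.
\]
On $E_i$, the regret under $\mu_Q^i$ is at least $r_m\tau_m/24$.  By
\eqref{eq:membership}, (ii) and Markov's inequality,
\[
  \Pr_{\mu_Q^i}(E_i)\le\frac{24\beta T^{-u_m}}{r_m}
  \le48\cdot4^m\beta\le\frac1{2M}.
\]
Then \eqref{eq:change} gives $\Pr_\mu(E_i)\le1/M$, and \eqref{eq:long}
follows.

\paragraph{A short batch misses the next cube.}
Let $m<n$.  Given the tree and the run, $Q_m$ is uniform on $K_m$ disjoint
cubes.  Hence
\begin{equation}
  \Pr\left(t_{m+1}\le\tau_m,\ Z_{m+1}(Q_m)>\frac{M\tau_m}{K_m}\right)
  \le\frac1M.
  \label{eq:spread}
\end{equation}
Next consider
\[
  E:=U_m\cap\left\{Z_{m+1}(Q_m)\le\frac{M\tau_m}{K_m}\right\}
  \cap\left\{Z_{m+1}(Q_{m+1})>\frac{M^2\tau_m}{K_mJ_m}\right\}.
\]
Suppose that $\pi$ is run on $\mu_{Q_m}^0$ instead of $\mu$.  This function
does not depend on $W(Q_m)$.  Given $Q_m$ and that run, $Q_{m+1}$ is
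therefore uniform on $J_m$ disjoint subcubes of $Q_m$, and $E$ has
probability at most $1/M$.  Applying \eqref{eq:change} for each tree and
branch, and averaging, gives $\Pr(E)\le2/M$.  Moreover,
$K_mJ_m\ge2^{-d}T^{k_m+d(u_{m+1}-u_m)}$, so
\[
  \frac{M^2\tau_m}{K_mJ_m}\le2^dM^2\beta T^{2u_{m+1}}\le(Mr_{m+1})^{-2}.
\]
Thus $U_m\setminus U_{m+1}$ is covered by $E$ and the events in
\eqref{eq:long} and \eqref{eq:spread}, and its probability is at most $5/M$.
Summing over $m<n$ and using \eqref{eq:long} once more,
\[
  \Pr(t_{n+1}>\tau_n)\le\frac{5n+2}M<1.
\]
Some realization of the tree is the required instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
We recall the elimination guarantees, give a policy for each kind of grid,
and then derive the two converses from Lemma~\ref{lem:grid}.

\paragraph{Survivors.}
The following argument is from \cite[Lemmas~1--3]{fhw} and the proof of
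\cite[Theorem~1]{feng}.  It applies to any nonincreasing dyadic edge lengths
chosen from past observations.  At most $T$ averages are formed.  Given the
past, the noise in an average at edge length $r$ exceeds $r$ in absolute
value with probability at most $2T^{-8}$.  So, on an event $\cE$ of
probability at least $1-2T^{-7}$, each average is within $2r$ of $\mu$
throughout its cube.  On $\cE$, an optimal arm is never discarded, and all
arms in the survivors at edge length $r_m$ have gap at most $8r_m$.  The
centers of the survivors are $r_m$-separated.  For $\mu\in\cL_p$ this gives
\begin{equation}
  V_m\le\Lambda\min\{1,T^cr_m^{d-z}\}
  \le\Lambda T^{k_p(u)-du}
  \qquad\text{whenever }r_m\le T^{-u}.
  \label{eq:volume}
\end{equation}
The complement of $\cE$ adds at most $1$ to the expected regret.  On every
run, refining to edge length $\dyad(T^{-u'})\le r_m$ takes at most
\begin{equation}
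  2^{d+3}HV_mT^{Du'}
  \label{eq:length}
\end{equation}
plays.

\paragraph{Sufficiency on adaptive grids.}
Suppose that $u_m+b_m<1$.  If $p\in\cP_m$ and $u_m+\theta(p)<1$, then
$u_m<u_p^\star$, and hence
$\theta(p)\ge(1+k_p(u_p^\star))/2\ge(1+k_m)/2$.  Taking the infimum gives
$1-u_m>b_m\ge(1+k_m)/2$.  By \eqref{eq:C1},
\begin{equation}
  u_{m+1}-u_m\ge\frac{1-k_m-2u_m}{2D}>0.
  \label{eq:step}
\end{equation}
In particular, the edge lengths in Algorithm~\ref{alg:target} never
increase.  The update of $k_m$ ensures $V_m\le\Lambda T^{k_m-du_m}$.  Since
$V_{m+1}\le V_m$, it also ensures \eqref{eq:C2}.  On every run, the states
therefore form a chain for as long as $u_m+b_m<1$.  If there is no chain of
length $B$, Cleanup begins after at most $B-1$ refinements.

Let $\mu\in\cL_p$ with $p\in\cP$, and work on $\cE$.  By \eqref{eq:volume},
the monotonicity of $k_p$ and induction, $k_m\le k_p(u_m)$ for all $m$.
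Hence $b_m\le\theta(p)$.  By \eqref{eq:length} and \eqref{eq:C1}, the
refinement planned at state $m$ takes at most $2^{d+3}H\Lambda T^{b_m+u_m}$
plays, each with gap at most $8T^{-u_m}$.  Its regret is at most
$2^{d+6}H\Lambda T^{\theta(p)}$.  The same bound holds for the shorter
Cleanup that replaces it if it does not fit.  A Cleanup with $u_m+b_m\ge1$
costs at most $8T^{1-u_m}\le8T^{\theta(p)}$.  Adding over the batches gives
the stated bound.

\paragraph{Sufficiency on static grids.}
Put $t_m:=\min\{T,\,t_{m-1}+\lceil2^{d+3}H\Lambda T^{\ell_m}\rceil\}$.  If
$\ell_B\ge1$, then $t_B=T$.  In batch $m+1$, refine to the smallest dyadic
$r_{m+1}\le r_m$ that fits, and spend the spare rounds in the current
survivors.  If none fits, keep the survivors and put $r_{m+1}=r_m$.

For $\mu\in\cL_p$, we show that $r_m\le T^{-v_m(p)}$ on $\cE$ whenever
$t_m<T$.  This is true for $m=0$.  Assume it for $m$, and let $t_{m+1}<T$.
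Either $r_m\le T^{-v_{m+1}(p)}$ already, or \eqref{eq:volume},
\eqref{eq:length} and \eqref{eq:static} show that
$\dyad(T^{-v_{m+1}(p)})$ fits in the batch.  This completes the induction.
Batch $m+1$ thus costs at most
$2^{d+7}H\Lambda T^{\ell_{m+1}-v_m(p)}\le2^{d+7}H\Lambda T^{\theta(p)}$.

\paragraph{Necessity on adaptive grids.}
Take a chain with $n=B-1$, and choose $\alpha>0$ with
$u_n+b_n+(n+2)\alpha\le1$.  Choose $p_m\in\cP_m$ with
$\theta(p_m)\le b_m+\alpha$.  The pairs $(u_m',k_m)$, where
$u_m':=u_m+m\alpha$, satisfy \eqref{eq:C2}, and $k_j\le k_{p_m}(u_j')$ for
$j\le m$.  Use these pairs in Lemma~\ref{lem:grid}, with $\tau_n=\beta T$.
By \eqref{eq:C1} and the choice of $\alpha$,
\[
  \tau_mT^{-u_m'}\ge\beta T^{b_m+2\alpha}\ge\beta T^{\theta(p_m)+\alpha}
  \qquad(m\le n).
\]
If \eqref{eq:lower} failed, (ii) would hold for every $m$.  The lemma would
give $T=t_B\le\beta T$, which is impossible.

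\paragraph{Necessity on static grids.}
Let $\ell_B<1$.  Replacing $\theta$ by $\theta+\alpha$ in \eqref{eq:static}
produces sequences $\ell_m'$ and $v_m'(p)$ that exceed the old ones by at
most $m\alpha$.  Choose $\alpha>0$ with $\ell_B'<1$, and suppose that
\eqref{eq:lower} fails.  We prove by induction on $n<B$ that
$t_{n+1}\le\beta T^{\ell_{n+1}'}$.  For $p\in\cP$, use Lemma~\ref{lem:grid}
with
\[
  u_m=v_m'(p),\qquad k_m=k_p(u_m),\qquad
  \tau_n=\beta T^{\theta(p)+\alpha+u_n}.
\]
For $m<n$ we have $\tau_m=\beta T^{\ell_{m+1}'}$, so (i) is the induction
hypothesis.  For $m=n$, (ii) holds.  Since the grid is deterministic,
$t_{n+1}\le\tau_n$.  The infimum over $p$ completes the induction.  At
$n=B-1$ it gives the contradiction $t_B<T$.
\end{proof}

\section{Batch complexity of matching the oracle}

Theorem~\ref{thm:char} also identifies the oracle's exponent.  For
$a\in[\theta_\infty(p),1]$, consider
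\begin{equation}
  u_0=0,\qquad Du_{m+1}=a+(d+1)u_m-k_p(u_m).
  \label{eq:oracle}
\end{equation}
The sequence increases with $m$ and is continuous and nondecreasing in $a$.
For $a=\theta_\infty(p)$ it stays below the fixed point $u_p^\star$.  Hence
a unique $a>\theta_\infty(p)$ satisfies $a+u_{B-1}=1$.  For $\cP=\{p\}$ this
exponent is attainable on a static grid, because $\ell_B=a+u_{B-1}$.  For
any smaller $a$, the pairs $(u_m,k_p(u_m))_{m<B}$ form a chain of length
$B$.  So this value is $\theta_B(p)$, for both kinds of grid.  Put
\[
  \eta_z:=\frac{d+1-z}D,\qquad s_z:=\log\frac1{\eta_z},
\]
so that $\sigma=s_d/s_0$.  For $c=0$, recursion \eqref{eq:oracle} is the one
behind the ACE sequence of \cite[Definition~3]{fhw}, and it gives
\begin{equation}
  \theta_B(z,0)=\frac{z+1}{z+2-\eta_z^{B-1}}
  =\Bigl(1+\frac1D\sum_{i=0}^{B-2}\eta_z^i\Bigr)^{-1}.
  \label{eq:oracle-dim}
\end{equation}

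Let $\Bad(\cP)$ and $\Bst(\cP)$ be the least numbers of batches with which
the target $\theta_B$ on $\cP$ is attainable, on adaptive and on static
grids.  Put $\Pall:=[0,d]\times[0,1]$ and $\Pdim:=[0,d]\times\{0\}$.

\begin{theorem}[Cost of the unknown parameters]
\label{thm:cost}
Fix $d\ge1$, and let $B\ge3$.
\begin{enumerate}[(a)]
\item $\Bad(\Pall)=B\log_2D+\cO_d(1)$.  The upper bound is attained by
CA-BLiN with its cap $B_0$ replaced by $\lceil(B+2\sigma)\log_2D\rceil$.
\item $\Bst(\Pall)=\sigma B+\cO_d(\log B)$.
\item $\Bst(\Pdim)=(1+\log\sigma)B+\cO_d(\sqrt B)$.
\item $B+1\le\Bad(\Pdim)\le B+\kappa d+3$.  If $B$ is large enough in terms
of $d$, then $\Bad(\Pdim)\ge B+\kappa d-2$.  If $d\le3$, then
$\Bad(\Pdim)=B+1$.
\end{enumerate}
The lower bounds in (a) and (b) already hold for $\cP=\{0\}\times[0,1]$,
that is, when the zooming dimension is known to be zero.
\end{theorem}

\begin{proof}
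We first estimate how far the oracle is from the limiting exponent.  We then
treat CA-BLiN and its converse, the two static problems, and finally
part~(d).  In the lower bounds of (a)--(c) we may assume that $B$ is large
in terms of $d$.  Powers of maps denote iterates.

\paragraph{The excess exponent of the oracle.}
For $p=(z,c)$ and $\delta\ge0$, put
\begin{gather*}
  e_p:=\theta_B(p)-\theta_\infty(p),\qquad w_p:=Du_p^\star-1,\\
  G_p(\delta):=\min\{(d-z)\delta,\,w_p\},\qquad
  F_p(\delta):=\frac{\delta+G_p(\delta)}D.
\end{gather*}
Since $du-k_p(u)=((d-z)u-c)_+$ takes the value $w_p$ at $u_p^\star$,
\begin{equation}
  du-k_p(u)=w_p-G_p(u_p^\star-u)\qquad(0\le u\le u_p^\star).
  \label{eq:G}
\end{equation}
With $a=\theta_B(p)$ and $\delta_m=u_p^\star-u_m$, recursion
\eqref{eq:oracle} becomes $\delta_{m+1}=F_p(\delta_m)-e_p/D$ for $m<B-1$,
and it ends at $\delta_{B-1}=e_p$.  The map $F_p$ is increasing and
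$(1-1/D)$-Lipschitz.  Induction gives
$0\le F_p^m(u_p^\star)-\delta_m\le e_p$, and therefore
\begin{equation}
  \tfrac12D^{-B}\le\tfrac12F_p^{B-1}(u_p^\star)\le e_p
  \le F_p^{B-1}(u_p^\star).
  \label{eq:excess}
\end{equation}
The first inequality uses $F_p(\delta)\ge\delta/D$ and $u_p^\star\ge1/D$.

The lower bounds in (a) and (b) use the classes
\[
  p(x):=\bigl(0,\ d(1/D-x)\bigr),\qquad0<x\le1/D.
\]
For these, $u_p^\star=1/D+dx/2$ and $w_p=dDx/2$.  Suppose that
$x\ge D^{2-B}$, and let $j=\lceil\log_D(1/x)\rceil$.  From
$F_p(\delta)\le(\delta+w_p)/D$ we get
$F_p^j(u_p^\star)\le D^{-j}+w_p/(d+1)\le Dx$.  There remain
$B-1-j\ge\log_D(D^{B-2}x)$ iterations in \eqref{eq:excess}, and each
multiplies the value by at most $\eta_0=D^{-1/\sigma}$.  Thus
\begin{equation}
  e_{p(x)}\le Dx\,(D^{B-2}x)^{-1/\sigma}
  \qquad(D^{2-B}\le x\le1/D).
  \label{eq:excess-x}
\end{equation}

\paragraph{The upper bound for CA-BLiN.}
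Let $K_m$ be the number of survivors at edge length $r_m$, and let
$\gamma_m=HK_m/(Tr_m^2)$.  CA-BLiN refines to
$r_{m+1}=\dyad(r_m\gamma_m^{1/(2D)})$.  It runs Cleanup instead if
$\gamma_m\ge1$, if the refinement does not fit, or if the cap has been
reached.  Take the cap $n=\lceil(B+2\sigma)\log_2D\rceil$, let
$\mu\in\cL_p$, and work on $\cE$.  Put $\Gamma:=\sqrt{H\Lambda}$.

As in \cite{feng}, a planned refinement has length at most
$2HK_mr_m^dr_{m+1}^{-D}\le2^{d+3}T\sqrt{\gamma_m}$.  Hence every batch other
than a Cleanup at the cap costs at most
\begin{equation}
  2^{d+6}Tr_m\min\{1,\sqrt{\gamma_m}\}
  =2^{d+6}\min\bigl\{Tr_m,\sqrt{THK_m}\bigr\}
  \le2^{d+6}\Gamma T^{\theta_\infty(p)}.
  \label{eq:ca-batch}
\end{equation}
For the last step, use the first entry of the minimum if
$r_m\le T^{-u_p^\star}$.  Otherwise use the second entry and
$K_m\le\Lambda\min\{r_m^{-d},T^cr_m^{-z}\}\le\Lambda T^{k_p(u_p^\star)}$.

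To bound the Cleanup at the cap, note that
\[
  r_{m+1}^{2D}\le\Gamma^2T^{-1}r_m^{2D-2}\min\{r_m^{-d},T^cr_m^{-z}\},
\]
whose right side increases with $r_m$.  Therefore $r_m\le\Gamma T^{-u}$
implies $r_{m+1}\le\Gamma T^{-u'}$, where $u'=u+(1-k_p(u)-2u)/(2D)$.  By
\eqref{eq:G} and induction,
\begin{equation}
  r_m\le\Gamma T^{-u_p^\star+A_p^m(u_p^\star)},
  \qquad
  A_p(\delta):=\frac{D\delta+G_p(\delta)}{2D}.
  \label{eq:ca-radius}
\end{equation}
We now compare $A_p$ with $F_p$.  For $0\le g\le d$,
\begin{equation}
  \left(\frac{D+g}{2D}\right)^{\log_2D}\le\frac{1+g}D,
  \label{eq:convex}
\end{equation}
because the left side is convex in $g$ and the inequality holds at both
endpoints.  Define
\[
  f(\delta):=\log\frac\delta{F_p(\delta)}\in[s_0,s_d],
  \qquad
  \Phi(\delta):=\int_\delta^{u_p^\star}\frac{\mathrm dx}{xf(x)}.
\]
The function $f$ is nondecreasing.  Using \eqref{eq:convex} with
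$g=G_p(\delta)/\delta$ in the first line below, we obtain
\begin{align*}
  \Phi(A_p(\delta))-\Phi(\delta)
  &\ge\frac{\log(\delta/A_p(\delta))}{f(\delta)}\ge\frac1{\log_2D},\\
  \Phi(F_p(\delta))-\Phi(\delta)
  &\le\frac{f(\delta)}{f(F_p(\delta))}
  \le1+\frac{f(\delta)-f(F_p(\delta))}{s_0}.
\end{align*}
The second line telescopes.  With \eqref{eq:excess}, it gives
$\Phi(e_p)\le B+\sigma+(\log2)/s_0\le B+2\sigma$.  The first line gives
$\Phi(A_p^n(u_p^\star))\ge B+2\sigma$.  Hence $A_p^n(u_p^\star)\le e_p$.  By
\eqref{eq:ca-radius}, the Cleanup at the cap costs at most
$8\Gamma T^{\theta_B(p)}$.  Together with \eqref{eq:ca-batch}, this shows
that CA-BLiN attains $\theta_B$ on $\Pall$ with $n+1$ batches.

\paragraph{The matching chain.}
Let $\cP\supseteq\{0\}\times[0,1]$.  Take $k_m=du_m$, and define $u_m$ by
\eqref{eq:C1}.  This describes a run in which the count grows as fast as
possible but might stop growing at any moment.  Put $x_m:=1/D-u_m$ and
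$X_m:=D^{B-2}x_m$.  Then
\[
  Dx_{m+1}=1-u_m-b_m,
\]
so \eqref{eq:C3} holds at $m$ exactly when $x_{m+1}>0$.  Suppose that
$u_0\le\dots\le u_m$ and $X_m\ge4^\sigma$.  The parameter $p(x_m)=(0,du_m)$
belongs to $\cP_m$, and it satisfies $u_{p(x_m)}^\star-u_m=Dx_m/2$.  By
\eqref{eq:excess-x},
\[
  x_{m+1}\ge\frac{x_m}2-\frac{e_{p(x_m)}}D
  \ge\frac{x_m}2\bigl(1-2X_m^{-1/\sigma}\bigr)>0.
\]
Thus \eqref{eq:C3} holds at $m$, and \eqref{eq:step} gives
$x_{m+1}\le x_m/2$.

Let $n$ be the first index with $X_n<4^\sigma$.  The states $0,\ldots,n-1$
form a chain, so $\Bad(\cP)>n$.  For $m<n$ we have
$X_m\ge4^\sigma2^{n-1-m}$.  Since $X_0=D^{B-3}$,
\[
  4^\sigma>X_n\ge2^{-n}D^{B-3}\prod_{i\ge0}\bigl(1-2^{-1-i/\sigma}\bigr).
\]
The product is a positive number depending only on $d$.  Hence
$n\ge B\log_2D-\cO_d(1)$, which completes (a).

\paragraph{Upper bounds for static grids.}
In \eqref{eq:static}, take $\theta=\theta_B$, and put
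$\varepsilon_m:=1-\ell_{m+1}$ and $\delta_m(p):=u_p^\star-v_m(p)$.  Both are
nonincreasing in $m$, and $\Bst(\cP)=1+\min\{m:\varepsilon_m\le0\}$.  By
\eqref{eq:G},
\begin{equation}
  \varepsilon_m=\sup_{p\in\cP}\{\delta_m(p)-e_p\},
  \qquad
  D\delta_{m+1}(p)=\varepsilon_m+G_p(\delta_m(p))
  \quad\text{if }\delta_m(p)\ge0.
  \label{eq:deficit}
\end{equation}
If $\varepsilon_m>0$, induction gives $0<\delta_j(p)\le\eta_0^j/2$ for all
$p$ and all $j\le m$.  By \eqref{eq:excess}, this forces
$\eta_0^m>D^{-B}$, that is, $m<\sigma B$.  Hence
$\Bst(\cP)\le\lceil\sigma B\rceil+1$ for every $\cP$.

Now let $\cP=\Pdim$.  For $p=(z,0)$ we have $F_p(\delta)=\eta_z\delta$ on
$[0,u_p^\star]$, so \eqref{eq:excess} gives
\begin{equation}
  \frac{\eta_z^B}{2D}\le e_{(z,0)}\le D\eta_z^B.
  \label{eq:excess-z}
\end{equation}
Call $p$ active at time $m$ if $\delta_m(p)>e_p$.  An active parameter exists
exactly when $\varepsilon_m>0$.  In that case, let $\bar\delta_m$ be the
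supremum of $\delta_m(p)$ over active $p$, and put
$y_m:=-\log(2D\bar\delta_m)$.  By \eqref{eq:excess-z}, every active $(z,0)$
satisfies $y_m<Bs_z\le Bs_d$.  A parameter $p=(z,0)$ that is active at time
$m+1$ is also active at time $m$, and \eqref{eq:deficit} gives
$\delta_{m+1}(p)\le\eta_z\bar\delta_m$.  Therefore, while active parameters
remain,
\[
  y_0\ge-\log D,\qquad y_{m+1}\ge y_m+\max\{s_0,\,y_m/B\}.
\]
Such a sequence reaches $Bs_0$ within $B+\sigma+1$ steps.  It would then
reach $Bs_d=\sigma Bs_0$ within $(B+1)\log\sigma+1$ more steps.  Thus
$\Bst(\Pdim)\le(1+\log\sigma)B+\cO_d(1)$.

\paragraph{Lower bounds for static grids.}
In \eqref{eq:oracle} we have $u_{B-1}\ge a/D$.  Hence
$\theta_B\le D/(D+1)$ and $\varepsilon_0\ge D^{-2}$.  For $0<x\le D^{-2}$,
let $m(x)$ be the last index with $\varepsilon_m\ge x$, so that
$\Bst(\cP)>m(x)$.  Suppose that $0<x'\le x$, and that some
$p=(z,c)\in\cP$ satisfies
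\[
  F_p(\delta)=\eta_z\delta\quad(0\le\delta\le x),
  \qquad e_p\le Dx'.
\]
We claim that
\begin{equation}
  m(x')\ge m(x)+\frac{\log(x/x')}{s_z}-\cO_d(1).
  \label{eq:stage}
\end{equation}
Write $m=m(x)$.  By \eqref{eq:deficit}, $\delta_{m+1}(p)\ge x/D$, and
$\delta_{j+1}(p)\ge F_p(\delta_j(p))-e_p/D$ whenever $\delta_j(p)\ge0$.
Since $\eta_z+1/D\le1$, induction on $i\ge1$ gives
$\delta_{m+i}(p)\ge\eta_z^ix/D-e_p$ for as long as the right side is
nonnegative.  Consequently $\varepsilon_{m+i}\ge\eta_z^ix/D-2e_p\ge x'$
whenever $\eta_z^ix\ge D(2D+1)x'$.  Taking the largest such $i\ge1$ gives
\eqref{eq:stage}.  If there is none, \eqref{eq:stage} follows from
$m(x')\ge m(x)$.

For (b), put $Y_0=D^{B-4}$, $Y_{j+1}=Y_j^{1-1/\sigma}$ and
$x_j=D^{2-B}Y_j$.  The map $F_{p(x_j)}$ equals $\eta_0\delta$ on
$[0,Dx_j/2]$, and \eqref{eq:excess-x} gives $e_{p(x_j)}\le Dx_{j+1}$.  So
\eqref{eq:stage} applies to each pair $(x_j,x_{j+1})$ with $z=0$.  After
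$J=\cO_d(\log B)$ stages we have $Y_J\le2$.  Hence
\[
  m(x_J)\ge\frac{\log(Y_0/2)}{s_0}-\cO_d(J)=\sigma B-\cO_d(\log B).
\]

For (c), put $J=\lceil\sqrt B\rceil$.  For $0\le j\le J$, choose
$z_j\in[0,d]$ with $s_{z_j}=s_0\sigma^{j/J}$, and put $x_j=\eta_{z_j}^B$.
Also put $x_{-1}=D^{-2}$.  By \eqref{eq:excess-z}, inequality
\eqref{eq:stage} applies to $(x_{j-1},x_j)$ with $p=(z_j,0)$.  Summing over
$j$,
\[
  m(x_J)\ge B+BJ(1-\sigma^{-1/J})-\cO_d(J)
  =(1+\log\sigma)B-\cO_d(\sqrt B).
\]
This completes (b) and (c).

\paragraph{The longest chain when only the dimension is unknown.}
Let $\cP=\Pdim$, and write $y$ for the parameter $(y,0)$.  By
\eqref{eq:oracle-dim}, $\theta_B(y)$ is strictly increasing in $y$, whereas
\[
  \lambda(y):=\frac{\theta_B(y)}{\theta_\infty(y)}
  =\Bigl(1-\frac{\eta_y^{B-1}}{y+2}\Bigr)^{-1}
\]
is decreasing.  Define
\[
  \phi_y(x):=\eta_yx+\frac{y+1}{D(y+2)},
\]
which is increasing in $x$ and concave in $y$.

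Take a chain of length $n+1$.  Then $\cP_m=[z_m,d]\times\{0\}$ with
$z_0\le\dots\le z_n=:z$.  Moreover $k_m\le z_mu_m$ and
$b_m=\theta_B(z_m)\ge\lambda(z)\theta_\infty(z_m)$.  So
$x_m:=u_m/\lambda(z)$ satisfies
\[
  x_{m+1}\ge\phi_{z_m}(x_m)\ge\psi(x_m),
  \qquad\psi:=\min\{\phi_0,\phi_z\}.
\]
Put $\chi(x):=-\log(1-(z+2)x)/s_z$ for $0\le x<1/(z+2)$, so that
$\chi(\phi_z(x))=\chi(x)+1$.  By \eqref{eq:oracle},
$1-\theta_B(z)=\lambda(z)\phi_z^{B-1}(0)$.  Condition \eqref{eq:C3} at $n$
thus reads $\chi(x_n)<B-1$, and it implies $\chi(\psi^n(0))<B-1$.

Put $q:=1/(z+1)$ and $x^\circ:=1/(2(z+2))$.  Then
\[
  \phi_z(x)-\phi_0(x)=\frac zD(x^\circ-x),\qquad
  \phi_0^m(0)=\frac{1-\eta_0^m}2,\qquad
  \chi(x^\circ)=\frac{\log2}{s_z}.
\]
The orbit $\psi^m(0)$ follows $\phi_0$ until it first reaches or passes
$x^\circ$, which happens at $j=\lceil\log(1+q)/s_0\rceil$.  Afterwards it
follows $\phi_z$.  The delay $m-\chi(\psi^m(0))$ is therefore nondecreasing,
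and constant from $j$ on.  Call its final value $L$.  Then $n<B-1+L$.  We
have
\begin{equation}
  \frac D{y+1}-1\le\frac1{s_y}\le\frac D{y+1},
  \qquad
  \max_{q>0}\{\log(1+q)-q\log2\}=\kappa,
  \label{eq:elementary}
\end{equation}
and hence $L\le j-(\log2)/s_z\le\kappa D+1+\log2$.  For a longest chain,
Theorem~\ref{thm:char} gives
\[
  \Bad(\Pdim)=n+2<B+1+L\le B+\kappa d+3.
\]

If $d\le3$, put $\zeta:=\eta_0^{j-1}>(z+1)/(z+2)$.  Then
\[
  \phi_z^{j-1}(0)=\frac{z+1}{D(z+2)}\sum_{i=0}^{j-2}\eta_z^i
  \le\zeta(1-\zeta)\le\frac{1-\eta_0\zeta}2=\phi_0^j(0).
\]
The second inequality holds because $(2+\eta_0)^2<8$ for $\eta_0\le4/5$.
Thus $L\le1$ and $\Bad(\Pdim)\le B+1$.

\paragraph{A dimension that appears late.}
For $j\ge1$ and $0<z\le d$, take $k_m=0$ for $m<j$ and $k_m=zu_m$ for
$m\ge j$, and define $u_m$ by \eqref{eq:C1}.  Then
$u_m=\lambda(0)\phi_0^m(0)$ for $m\le j$, and $u_m/\lambda(z)$ follows
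$\phi_z$ from $j$ on.

If $j=1$, then $u_1=\theta_B(0)/D<\theta_B(z)/D$.  The sequence is
increasing, satisfies \eqref{eq:C2}, and stays strictly below the oracle's
sequence \eqref{eq:oracle} from $m=1$ on.  Hence
$u_{B-1}+\theta_B(z)<1$.  This is a chain of length $B$, so
$\Bad(\Pdim)\ge B+1$.

For the remaining bound we may assume $d\ge2$.  The maximum in
\eqref{eq:elementary} is attained at $q=1/\log2-1$.  Take
$z=1/q-1=1.258\ldots$ and $j=\lfloor\log(1+q)/s_0\rfloor\ge1$.  Then
$x:=\phi_0^j(0)\le x^\circ$.  At the step from $j-1$ to $j$, condition
\eqref{eq:C2} reads
\[
  zx\le\frac d{d+1}\Bigl(\frac12-x\Bigr).
\]
At $x=x^\circ$ this is equivalent to $z\le d$, so it holds for all
$x\le x^\circ$.  As $B\to\infty$, we have $\lambda(0)/\lambda(z)\to1$.  For
large $B$, therefore, $u_j/\lambda(z)<1/(z+2)$, the sequence $u_m$ increases,
and \eqref{eq:C2} holds at all other steps.  By \eqref{eq:elementary},
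uniformly in $m\ge j$,
\[
  \chi\Bigl(\frac{u_m}{\lambda(z)}\Bigr)
  \le m-j+\frac{\log2}{s_z}+o(1)
  \le m-\kappa D+1+\log(1+q)+o(1)
  <m-\kappa d+2.
\]
Thus \eqref{eq:C3} holds at $n=\lfloor B+\kappa d-3\rfloor$, and by
monotonicity at all earlier indices.  Theorem~\ref{thm:char} gives
$\Bad(\Pdim)\ge n+2\ge B+\kappa d-2$.  This completes (d).
\end{proof}

\begin{thebibliography}{9}

\bibitem{feng}
Y.~Feng.
Dimension-adaptive batched Lipschitz narrowing without knowing the zooming
dimension.
arXiv:2609.05214, 2026.

\bibitem{fhw}
Y.~Feng, Z.~Huang, and T.~Wang.
Lipschitz bandits with batched feedback.
In \emph{Advances in Neural Information Processing Systems}, 2022.
Statement numbers refer to the extended version, arXiv:2110.09722.

\bibitem{gao}
Z.~Gao, Y.~Han, Z.~Ren, and Z.~Zhou.
Batched multi-armed bandits problem.
In \emph{Advances in Neural Information Processing Systems}, 2019.

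\bibitem{hadiji}
H.~Hadiji.
Polynomial cost of adaptation for $\mathcal X$-armed bandits.
In \emph{Advances in Neural Information Processing Systems}, 2019.

\bibitem{jiangma}
R.~Jiang and C.~Ma.
The adaptivity barrier in batched nonparametric bandits: Sharp
characterization of the price of unknown margin.
arXiv:2511.03708, 2025.

\bibitem{ksu}
R.~Kleinberg, A.~Slivkins, and E.~Upfal.
Bandits and experts in metric spaces.
\emph{Journal of the ACM}, 66(4), 2019.

\bibitem{lsw}
Y.~Liu, Y.~Shu, and T.~Wang.
Batched stochastic bandit for nondegenerate functions.
arXiv:2405.05733, 2024.

\bibitem{lyu}
Z.~Lyu and Z.~Huang.
Memory--batch trade-offs in Lipschitz bandits.
arXiv:2608.07922, 2026.

\end{thebibliography}

\end{document}
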